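\documentclass{amsproc}
\usepackage{amssymb}
\usepackage{amsfonts}

\DeclareMathOperator{\modu}{mod}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cost}{cost}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Pra}[1]{\Pr\left(#1\right)}
\newcommand{\Bin}[2]{\textrm{Bin}\left(#1,#2\right)}
\newcommand{\Part}{{\mathcal A}}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\dd}{{\bf d}}
\newcommand{\Gnp}{G(n,p)}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The upper tail of the modularity of $G(n,p)$]{The upper tail of the modularity of sparse $\mathbf{G(n,p)}$ and symmetry breaking at $\mathbf{6/7}$}
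\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modularity measures how clearly a graph splits into communities. For the binomial random graph $\Gnp$ it is typically of order $1/\sqrt{np}$. We ask how likely it is to be much larger, and what the graph looks like when it is. For $1\ll np\ll n$ we determine the logarithmic asymptotics of the probability that the modularity is at least $t$, for all $t\gg 1/\sqrt{np}$ bounded away from $1$. For fixed $t$ we show that the conditioned graph is close to a stochastic block model, and we find the number of its communities. Up to $t=6/7$ the communities have asymptotically equal sizes, and their number grows from two to seven. Exactly at $t=6/7$ this symmetry breaks. From then on, phases in which one community is smaller than all the others alternate infinitely often with phases of equal communities.
\end{abstract}

\maketitle

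\section{Introduction}

Modularity, introduced by Newman and Girvan \cite{Newman2004}, is the quantity that the Louvain and Leiden clustering algorithms try to maximize \cite{BlGuLaLe08,TrWaEc19}. A high value is commonly taken as evidence that a network has communities. How strong this evidence is depends on how easily the same value arises by chance, and the first model to compare with is the binomial random graph $\Gnp$.

The typical modularity of $\Gnp$ is known up to a constant factor. Reichardt and Bornholdt \cite{Reichardt2006} predicted the order $1/\sqrt{np}$, assuming that the communities of a random graph have equal sizes. McDiarmid and Skerman \cite{McDiarmid2020} proved that this order is correct. Rybarczyk and Sulkowska \cite{RS2025} then obtained a small explicit constant in the upper bound, using only Chernoff's inequality and a union bound over vertex sets. For other models see the survey \cite{Survey}.

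The argument of \cite{RS2025} loses a constant factor at the typical scale, where the union bound is expensive. Further out in the tail the union bound costs almost nothing, so one may hope for exact answers. This suggests the question of the present paper: \emph{what is the most likely way for $\Gnp$ to have modularity at least $t$?} The corresponding question for subgraph counts has a large literature, see for example \cite{CV2011,LZ2015} and the recent papers \cite{Chin2026,HuangLi2026}. For modularity we have not found it asked.

We answer it for $1\ll np\ll n$. The probability is governed by an extremal problem: minimize the mutual information between the communities at the two ends of a random edge, given the modularity score. The reduction to this problem is short, and most of the paper is spent on solving it. The problem is not convex and the number of communities is not prescribed. Equal communities turn out to be optimal for all $t\le 6/7$, and not optimal immediately above $6/7$.

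Section~\ref{Sec:results} contains the notation, earlier work and our results. In Section~\ref{Sec:tail} we estimate the tail and describe the conditioned graph. This uses a lemma on the shape of minimizers, which is proved in Section~\ref{Sec:shape}. Section~\ref{Sec:phases} locates the phase transitions. One technical computation is left to the Appendix.

\section{Notation and statement of results}\label{Sec:results}

We write $[n]=\{1,\dots,n\}$ and $\dd=np$. Unless stated otherwise, asymptotic notation refers to $n\to\infty$. By $f\ll g$ we mean $f/g\to0$, and by $f\sim g$ we mean $f/g\to1$. An event holds with high probability (whp) if its probability tends to $1$. In $\Gnp$ each pair from $[n]$ is an edge independently with probability $p$, and $G(n,m)$ is a uniformly random graph on $[n]$ with $m$ edges. For a set $S$ of vertices of a graph $G$, let $e(S)$ be the number of edges inside $S$ and $\vol(S)$ the sum of the degrees in $S$. The number of all edges is $e(G)$.

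For probability vectors $P,P'$ let $\KL(P\|P')=\sum_iP_i\ln(P_i/P'_i)$. We use two standard facts. Merging coordinates does not increase $\KL$, and $\KL$ is at least twice the square of the total variation distance (Pinsker's inequality). The symbol $\delta_{ij}$ is the Kronecker delta.

\begin{definition}[Modularity, \cite{Newman2004}]
If $e(G)\ge1$, the modularity score of a partition $\Part$ of $V(G)$ is
\[
\modu_{\Part}(G)=\sum_{S\in\Part}\left(\frac{e(S)}{e(G)}-\frac{\vol(S)^2}{4e(G)^2}\right),
\]
and $\modu(G)=\max_{\Part}\modu_\Part(G)$. If $e(G)=0$, then $\modu(G)=0$.
\end{definition}

\begin{theorem}[Theorem 7 of \cite{RS2025}]\label{Thm:RS}
If $16.17\le\dd\ll n$, then whp
\[
\modu(\Gnp)\le\frac{3+2\sqrt2}{2\sqrt{\dd}}.
\]
\end{theorem}

The tail estimates known to us come from the concentration inequalities in Section~7 of \cite{McDiarmid2020}. Together with Theorem~\ref{Thm:RS} they bound $\Pra{\modu(\Gnp)\ge t}$ by $\exp(-ct^2n\dd)$ for $t\gg1/\sqrt\dd$ and some constant $c>0$. To state the exact exponent we need the following notion.

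\begin{definition}\label{Def:table}
A table is a finite symmetric matrix $\pi=(\pi_{ij})$ with nonnegative entries summing to $1$. Its indices are called classes, and $a_i=\sum_j\pi_{ij}$ is the weight of the class $i$. We ignore classes of weight zero and the order of the classes. Set
\[
Q(\pi)=\sum_i\left(\pi_{ii}-a_i^2\right),\qquad
I(\pi)=\sum_{i,j}\pi_{ij}\ln\frac{\pi_{ij}}{a_ia_j},
\]
and for $t\in[0,1)$ set
\[
J(t)=\inf\{I(\pi):Q(\pi)\ge t\}.
\]
A table attaining this infimum is a minimizer at level $t$.
\end{definition}

A partition $\Part=\{S_1,S_2,\dots\}$ of a graph gives a table $\pi^\Part$, where $\pi^\Part_{ij}$ is the probability that a uniformly random oriented edge goes from $S_i$ to $S_j$. Then $Q(\pi^\Part)=\modu_\Part(G)$.

\begin{theorem}\label{Thm:Tail}
Let $1\ll\dd\ll n$, and let $t=t(n)$ satisfy $t\gg1/\sqrt{\dd}$ and $\limsup t<1$. Then
\[
\ln\Pra{\modu(\Gnp)\ge t}\sim-\frac{n\dd}{2}\left(1-e^{-J(t)}\right).
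\]
Under the same assumptions with $\dd=2m/n$,
\[
\ln\Pra{\modu(G(n,m))\ge t}\sim-mJ(t).
\]
\end{theorem}

The minimizers also describe the conditioned graph. It is close to a stochastic block model with blocks of sizes $a_in$, and every partition with score at least $t$ nearly coincides with the partition into blocks.

\begin{theorem}\label{Thm:Structure}
Let $1\ll\dd\ll n$, and fix $t\in(0,1)$ and $\delta>0$. Conditioned on $\modu(\Gnp)\ge t$, whp the following holds. For every partition $\Part$ with score at least $t$ there are a minimizer $\pi$ at level $t$, with classes $1,\dots,K$, and distinct parts $S_1,\dots,S_K\in\Part$ such that $\big||S_i|-a_in\big|\le\delta n$ for all $i\in[K]$, and
\[
\bigg|e(T)-\frac{pe^{-J(t)}}{2}\sum_{i,j\in[K]}\frac{\pi_{ij}}{a_ia_j}\,|T\cap S_i|\,|T\cap S_j|\bigg|\le\delta n\dd
\]
for all $T\subseteq[n]$.
\end{theorem}

It remains to find the minimizers. For $k\ge2$ and $0\le t\le1-1/k$, the \emph{balanced} table $B_k(t)$ has $k$ classes, equal diagonal entries with sum $t+1/k$, and equal off-diagonal entries. Put
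\[
\psi_t(q)=(q+t)\ln\frac{q+t}{q}+(1-q-t)\ln\frac{1-q-t}{1-q},\qquad J_k(t)=\psi_t(1/k).
\]
Then $Q(B_k(t))=t$ and $I(B_k(t))=J_k(t)$. For $t>1-1/k$ set $J_k(t)=\infty$.

Next, positive numbers $w_1,\dots,w_K$ define a table
\begin{equation}\label{Eq:form}
\pi_{ij}=\frac{w_iw_j(1+W\delta_{ij})}{WN},\qquad W=\sum_iw_i,\qquad N=\sum_iw_i(1+w_i),
\end{equation}
with weights $a_i=w_i(1+w_i)/N$. We call it \emph{$k$-unbalanced} if $K=k+1$ and $w_1=\dots=w_k>w_{k+1}$. Such a table has $k$ equal classes and one smaller class. The following theorem is our main result.

\begin{theorem}\label{Thm:Phases}
For $2\le k\le6$ the equation $J_k(t)=J_{k+1}(t)$ has a unique root $t_k$ in $(0,1-1/k)$. With $t_1=0$ and $t_7=6/7$ we have $t_1<t_2<\dots<t_7$, and the following holds.
\begin{enumerate}
\item[(i)] For $2\le k\le7$ and $t\in(t_{k-1},t_k)$ the only minimizer is $B_k(t)$. At $t=t_k$ with $2\le k\le6$ the minimizers are $B_k(t)$ and $B_{k+1}(t)$. At $t=6/7$ the only minimizer is $B_7(t)$. In particular,
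\[
J(t)=\min_{2\le k\le7}J_k(t)\qquad\text{for }0\le t\le6/7.
\]
\item[(ii)] For each $k\ge7$ there is $\tau_k\in\big(1-\frac1k,1-\frac1{k+1}\big)$ with the following properties. On $\big(1-\frac1k,\tau_k\big)$ every minimizer is $k$-unbalanced, and $J$ is strictly concave. On $\big(\tau_k,1-\frac1{k+1}\big]$ the only minimizer is $B_{k+1}(t)$. At $\tau_k$ the table $B_{k+1}(\tau_k)$ is a minimizer, and any other one is $k$-unbalanced. Moreover,
\[
1-\frac{1}{k+1}-\tau_k<ke^{-k/2}.
\]
\end{enumerate}
\end{theorem}

Numerically,
\[
t_2\approx0.247,\quad t_3\approx0.580,\quad t_4\approx0.722,\quad t_5\approx0.793,\quad t_6\approx0.833.
\]
By the last inequality of the theorem, equal communities are the exception when $t$ is close to $1$.

The probability that $\Gnp$ has no edges between $k$ given sets of size $n/k$ is $\exp(-(1-1/k+o(1))n\dd/2)$. Falling apart in this way is the obvious route to modularity $1-1/k$. Part (ii) of the next corollary says that it is the cheapest route exactly when $k\ge7$.

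\begin{corollary}
Let $1\ll\dd\ll n$.
\begin{enumerate}
\item[(i)] If $1/\sqrt\dd\ll t\ll1$, then $\ln\Pra{\modu(\Gnp)\ge t}\sim-t^2n\dd$.
\item[(ii)] For a fixed integer $k\ge2$ we have
\[
\ln\Pra{\modu(\Gnp)\ge1-\frac1k}\sim-\left(1-\frac1k\right)\frac{n\dd}{2}
\]
if and only if $k\ge7$.
\end{enumerate}
\end{corollary}

Both parts follow from Theorems~\ref{Thm:Tail} and~\ref{Thm:Phases}, since $J_2(t)\sim2t^2$ as $t\to0$ and $J_k(1-1/k)=\ln k$.

\begin{remark}
Several ingredients have appeared before. Up to normalization, $I(\pi^\Part)$ is the log-likelihood of the degree-corrected block model \cite{KarrerNewman}. Relations between modularity and such likelihoods or informations are discussed in \cite{BickelChen,Newman2016,Guo2021}. For diagonal tables our problem becomes that of minimizing entropy given $\sum_ia_i^2$. This case was solved by Harremo\"es and Tops{\o}e \cite{HT2001}, and their extremal distributions also have equal atoms apart from one smaller atom. Theorem~\ref{Thm:Phases} shows that edges between communities suppress the smaller atom up to $t=6/7$.
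\end{remark}

\begin{remark}
We do not treat constant $p$, levels $t$ of order $1/\sqrt\dd$, or $t\to1$ with $n$. In the unbalanced phases $J(t)$ is the minimum of $I$ along the curve $Q=t$ in the two-parameter family of $k$-unbalanced tables. There we claim neither a closed formula nor uniqueness of the minimizer.
\end{remark}

\section{The upper tail -- proofs of Theorems \ref{Thm:Tail} and \ref{Thm:Structure}}\label{Sec:tail}

We use the following lemma, proved in Section~\ref{Sec:shape}.

\begin{lemma}\label{Lem:Shape}
\begin{enumerate}
\item[(i)] The function $J$ is nondecreasing and continuous on $[0,1)$. It satisfies $J(t)\ge2t^2$, and $J(t)\sim2t^2$ as $t\to0$.
\item[(ii)] For $t\in(0,1)$ minimizers exist. Each of them has $Q=t$ and is either balanced or $k$-unbalanced for some $k\ge1$.
\item[(iii)] Let $t\in(0,1)$, and let $\pi^n$ be tables with classes ordered by nonincreasing weight. If $\liminf Q(\pi^n)\ge t$ and $\limsup I(\pi^n)\le J(t)$, then a subsequence converges in $\ell^1$ to a minimizer at level $t$.
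\end{enumerate}
\end{lemma}

A result of Dinh and Thai lets us restrict the union bound to partitions with few parts.

\begin{lemma}[\cite{DinhThai}, see also Theorem 2.2 of \cite{Survey}]\label{Lem:DT}
For $K\ge2$, every graph $G$ with an edge has a partition with at most $K$ parts and score at least $(1-1/K)\modu(G)$.
\end{lemma}

Let $\Phi(y)=y\ln y-y+1$ for $y\ge 0$. This function is nonnegative and vanishes only at $y=1$.

\begin{fact}\label{Fact:Bin}
Let $X\sim\Bin{M}{p}$ with $0<p<1$, and let $j=yMp$ be an integer in $[0,M]$. Then
\[
\frac1{M+1}\exp\left(-Mp\,\Phi(y)-\frac{Mp^2(y-1)^2}{1-p}\right)\le\Pra{X=j}\le\exp\left(-Mp\,\Phi(y)\right).
\]
\end{fact}

\begin{proof}
The upper bound is Chernoff's inequality (Theorem 2.1 of \cite{JLRBook}). Since $j$ is a mode of $\Bin{M}{yp}$,
\[
\Pra{X=j}\ge\frac1{M+1}\exp\left(-M\Big(yp\ln y+(1-yp)\ln\frac{1-yp}{1-p}\Big)\right).
\]
Now apply $\ln x\le x-1$ to the last logarithm.
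\end{proof}

Write $\nu=n\dd/2$ and $\Lambda=1-e^{-J}$. Consider a graph on $[n]$ with $y\nu\ge1$ edges and a partition $\Part$ with parts of sizes $s_in$. Let $a$ be the vector of weights of $\pi^\Part$. Define
\[
D(\Part)=\sum_{i,j}\pi^\Part_{ij}\ln\frac{\pi^\Part_{ij}}{s_is_j}=I(\pi^\Part)+2\KL(a\|s)
\]
and, with $D=D(\Part)$,
\begin{equation}\label{Eq:cost}
\cost(\Part)=\Phi(y)+yD=1-e^{-D}+e^{-D}\,\Phi(ye^{D}).
\end{equation}

\begin{lemma}\label{Lem:Union}
Fix $K$. Uniformly in $c\ge0$, the probability that $\Gnp$ has an edge and has a partition with at most $K$ parts and cost at least $c$ is at most $\exp(-\nu c+O(n))$.
\end{lemma}

\begin{proof}
Fix a partition $\Part$. For $i\le j$ let $M_{ij}$ be the number of pairs of vertices with one end in $S_i$ and the other in $S_j$. Prescribe the number $m_{ij}$ of edges among these pairs. This determines $y$ and $\pi=\pi^\Part$ through $m_{ij}=(2-\delta_{ij})\pi_{ij}y\nu$. We have $M_{ij}p\le(2-\delta_{ij})s_is_j\nu$ and $\sum_{i\le j}M_{ij}p=\nu-\dd/2$. By Fact~\ref{Fact:Bin}, the prescribed numbers occur with probability at most
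\[
\exp\Big(-\sum_{i\le j}\Big(m_{ij}\ln\frac{m_{ij}}{M_{ij}p}-m_{ij}+M_{ij}p\Big)\Big)\le\exp\left(-\nu\cost(\Part)+\dd/2\right).
\]
There are at most $K^n$ partitions and at most $n^{2K^2}$ choices of $(m_{ij})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Tail}]
Passing to subsequences, we may assume that $t$ tends to some $t_\infty\in[0,1)$. By Lemma~\ref{Lem:Shape}(i), both $J(t)$ and $\Lambda(t)$ are of order $t^2$. Note also that $\nu t^2\gg n$.

Suppose that $\modu(\Gnp)\ge t$. By Lemma~\ref{Lem:DT}, some partition with at most $K$ parts has $D\ge J((1-1/K)t)$. By \eqref{Eq:cost} its cost is at least $\Lambda((1-1/K)t)$. Hence Lemma~\ref{Lem:Union} gives
\[
\ln\Pra{\modu(\Gnp)\ge t}\le-\nu\Lambda((1-1/K)t)+O(n).
\]
Letting $n\to\infty$ and then $K\to\infty$, we obtain the upper bound from Lemma~\ref{Lem:Shape}(i).

For the lower bound fix a small $\eta>0$. If $t_\infty=0$, let $\pi=B_2((1+\eta)t)$. Otherwise let $\pi$ be a minimizer at level $(1+\eta)t_\infty$. Put $y=e^{-I(\pi)}$. Choose a partition with parts of sizes $a_in+O(1)$, and nonnegative integers $m_{ij}=(2-\delta_{ij})\pi_{ij}y\nu+O(1)$ with sum $\lfloor y\nu\rfloor$. If these are the edge counts of the partition, its score is $Q(\pi)+O(1/\nu)\ge t$. In both cases
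\[
y_{ij}:=\frac{m_{ij}}{M_{ij}p}=\frac{y\pi_{ij}}{a_ia_j}+O(1/n)=1+O(t).
\]
The function $\Phi$ is continuous, it is Lipschitz near $1$, and $1/n\ll t^2$. Therefore
\[
\sum_{i\le j}M_{ij}p\,\Phi(y_{ij})=\nu\left(\Phi(y)+yI(\pi)+o(t^2)\right).
\]
The other terms in Fact~\ref{Fact:Bin} contribute $O(\nu pt^2+\ln n)=o(\nu t^2)$ to the exponent. Thus the prescribed counts occur with probability at least
\[
\exp\left(-\nu\big(1-e^{-I(\pi)}+o(t^2)\big)\right).
\]
It remains to let $\eta\to0$.

For $G(n,m)$ take $p=2m/n^2$, so that $\nu=m$, and condition $\Gnp$ on having $m$ edges. By Fact~\ref{Fact:Bin} this event has probability $\Omega(n^{-2})$. On it $y=1$ and $\cost=D$. Both arguments above, run with $y=1$, give the claim with $J$ in place of $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Structure}]
By Theorem~\ref{Thm:Tail} and Lemma~\ref{Lem:Union}, if $\gamma_n\to0$ slowly enough, then whp the conditioned graph has the following property. Every partition with at most $2(1/\gamma_n+1)$ parts has cost at most $\Lambda(t)+\gamma_n$. Take any sequence of graphs with this property, and partitions $\Part_n$ with scores at least $t$. It is enough to prove the assertion along a subsequence.

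As long as two parts have weights below $\gamma_n$, merge them. This turns $\Part_n$ into a partition $\BB_n=\{S_1,S_2,\dots\}$ with at most $1/\gamma_n+1$ parts, which we order by nonincreasing weight. Each new part has weight below $2\gamma_n$. So the table $\pi^n$ of $\BB_n$ satisfies $Q(\pi^n)\ge t-2\gamma_n$, and
\[
D(\BB_n)\ge I(\pi^n)\ge J(t)-o(1).
\]
Comparing with \eqref{Eq:cost} we get
\[
D(\BB_n)\to J(t),\qquad I(\pi^n)\to J(t),\qquad\KL(a\|s)\to0,\qquad y\to e^{-J(t)}.
\]
By Lemma~\ref{Lem:Shape}(iii) we may assume that $\pi^n$ converges to a minimizer $\pi$ with $K$ classes. The weights of $S_1,\dots,S_K$ have positive limits, so these sets are parts of $\Part_n$ for large $n$. By Pinsker's inequality, $|S_i|/n$ has the same limit as the weight of $S_i$.

Now take any sets $T_n\subseteq[n]$, and let $\BB_n'$ be the refinement of $\BB_n$ by $T_n$. Its cost is at most $\Lambda(t)+\gamma_n$, so $D(\BB'_n)\le J(t)+o(1)$. For parts $U\subseteq S_i$ and $U'\subseteq S_j$ of $\BB'_n$ put $\hat\pi_{UU'}=\pi^n_{ij}|U||U'|/(|S_i||S_j|)$. Then
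\[
\KL(\pi^{\BB'_n}\|\hat\pi)=D(\BB'_n)-D(\BB_n)\to0.
\]
Pinsker's inequality yields
\[
\frac{e(T_n)}{y\nu}=\sum_{i,j\in[K]}\pi_{ij}\frac{|T_n\cap S_i|\,|T_n\cap S_j|}{|S_i|\,|S_j|}+o(1),
\]
which is the required estimate.
\end{proof}

\section{The shape of minimizers -- proof of Lemma \ref{Lem:Shape}}\label{Sec:shape}

Write $q(\pi)=\sum_ia_i^2$. Merging all diagonal entries into one coordinate, and all other entries into another, we see that
\begin{equation}\label{Eq:psi}
I(\pi)\ge\psi_{Q(\pi)}(q(\pi))\ge2Q(\pi)^2.
\end{equation}

In a sequence of tables some weight may escape into classes that become ever smaller. To keep track of it we use \emph{extended tables}. These are symmetric probability matrices indexed by $\{0,1,2,\dots\}$. The quantity $I$ is defined as before, but the class $0$, called residual, is left out of the sum defining $Q$. The other classes are called ordinary.

\begin{proof}[Proof of Lemma \ref{Lem:Shape}]
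{\bf Step 1: compactness.} Let $\pi^n$ be extended tables with $I(\pi^n)\le C$ and $a^n_1\ge a^n_2\ge\cdots$. Along a subsequence, $\pi^n_{ij}\to\pi_{ij}$ and $a_i^n\to a_i$ for all $i,j\ge1$. Define $\pi_{i0}=\pi_{0i}$ so that row $i$ sums to $a_i$, and $\pi_{00}$ so that the total is $1$.

Let $[\,\cdot\,]_M$ denote merging all classes $i>M$ into the residual class. Entrywise, $[\pi^n]_M\to[\pi]_M$ as $n\to\infty$, and $[\pi]_M\to\pi$ as $M\to\infty$. In particular $\pi$ is nonnegative. Since $I=\sum a_ia_j\Phi(\pi_{ij}/(a_ia_j))$ has nonnegative terms, Fatou's lemma gives
\[
I(\pi)\le\liminf_MI([\pi]_M)\le\liminf_nI(\pi^n).
\]
Next, $\sum_{i>M}(a^n_i)^2\le1/M$. Merge the entries $(i,i)$ with $i>M$ into one coordinate and the rest into another. This gives $C\ge\ln M\cdot\sum_{i>M}\pi^n_{ii}-\ln2$. Thus $Q([\pi^n]_M)\to Q(\pi^n)$ as $M\to\infty$, uniformly in $n$, and so $Q(\pi^n)\to Q(\pi)$.

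Fix $t\in(0,1)$. We have shown that $I$ attains its minimum over extended tables with $Q\ge t$. In Steps 2--5, $\pi$ is any extended table attaining it, and only classes of positive weight are considered. There are at least two of them.

\smallskip
{\bf Step 2: $Q(\pi)=t$.} Replacing $\pi_{ij}$ by $(1-\eta)\pi_{ij}+\eta a_ia_j$ multiplies $Q$ by $1-\eta$. By convexity it multiplies $I$, which is positive, by at most $1-\eta$. So $Q(\pi)>t$ is impossible. It follows that no modification of $\pi$ can increase $Q$ and preserve $I$.

\smallskip
{\bf Step 3: either $\pi=B_k(1-1/k)$ for some $k$, or all entries are positive.} When finitely many entries are changed, the change of $I$ equals the change of the affected terms of $\sum\pi_{ij}\ln\pi_{ij}-2\sum a_i\ln a_i$. Suppose that some entry is zero. Move a mass $\eta$ to it from a positive entry, keeping the symmetry. This changes $Q$ by $O(\eta)$. If $Q\ge t$ can be restored by moving a further mass $O(\eta)$, then $I$ changes in total by at most $-\eta\ln(1/\eta)+O(\eta)$. For small $\eta$ this contradicts minimality.

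If some off-diagonal entry $\pi_{ij}$ is positive, we restore $Q$ by moving mass from $\pi_{ij},\pi_{ji}$ to $\pi_{ii},\pi_{jj}$. If $\pi$ is diagonal, we move mass between two diagonal entries. This works unless the partial derivatives of $Q$ in all diagonal entries are equal. They are $1-2a_i$ for $i\ge1$, and $0$ for $i=0$. If they are equal and $a_0=0$, then $\pi=B_k(1-1/k)$ for some $k$. If they are equal and $a_0>0$, then there are two classes, both of weight $1/2$. Making the residual class ordinary then contradicts Step 2.

\smallskip
{\bf Step 4: a positive $\pi$ has the form \eqref{Eq:form}.} Moving mass from $\pi_{ij},\pi_{ji}$ to $\pi_{ii},\pi_{jj}$ increases $Q$ at a positive rate. So there is a Lagrange multiplier $\beta\ge0$ such that $dI=\beta\,dQ$ in every \emph{direction}. By a direction we mean a finitely supported symmetric matrix with zero sum. This reads
\begin{equation}\label{Eq:Lagrange}
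\pi_{ij}=u_iu_j\,e^{\beta{\bf 1}[i=j\ge1]},\qquad u_0=Ca_0,\qquad u_i=Ca_ie^{-\beta a_i}\quad(i\ge1)
\end{equation}
for some $C>0$. If $\beta=0$, then $Q=0$, so in fact $\beta>0$. Put
\[
U=\sum_{i\ge0}u_i,\qquad W=e^\beta-1,\qquad w_i=Wu_i/U,\qquad N=W/U^2.
\]
The row sums are $a_0=Uu_0$ and $a_i=Uu_i(1+w_i)=w_i(1+w_i)/N$ for $i\ge1$.

The total mass is $1=U^2+W\sum_{i\ge1}u_i^2$, so $U<1$. If $a_0>0$, then $\pi_{00}=a_0^2/U^2>a_0^2$, and making the residual class ordinary contradicts Step 2. Hence $a_0=0$, and $\pi$ is given by \eqref{Eq:form} with $\beta=\ln(1+W)$. Moreover, \eqref{Eq:Lagrange} shows that
\begin{equation}\label{Eq:h}
h(w_i)=-\ln(CU)\quad\text{for all }i,\qquad\text{where}\quad h(w)=\ln(1+w)-\frac{\beta w(1+w)}{N}.
\end{equation}
As $h$ is strictly concave, the $w_i$ take at most two values. In particular there are finitely many classes.

\smallskip
{\bf Step 5: at most one class is smaller than the others.} In a direction $\xi$ with row sums $\alpha_i$, the second derivative of $I-\beta Q$ is
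\begin{equation}\label{Eq:Hess}
H(\xi)=\sum_{i,j}\frac{\xi_{ij}^2}{\pi_{ij}}-2\sum_i\frac{\alpha_i^2}{a_i}+2\beta\sum_i\alpha_i^2 .
\end{equation}
The second-order condition for a constrained minimum says that
\begin{equation}\label{Eq:second}
H(\xi)\ge0\quad\text{whenever}\quad dQ(\xi)=\sum_i\xi_{ii}-2\sum_ia_i\alpha_i=0.
\end{equation}
Suppose that $\sum_ia_i\varphi_i=0$, and that $\sum_j\pi_{ij}\varphi_j=\lambda a_i\varphi_i$ for all $i$, with $\lambda\ge0$. Then the direction $\xi_{ij}=\pi_{ij}(\varphi_i+\varphi_j)/(1+\lambda)$ has row sums $a_i\varphi_i$, and
\begin{equation}\label{Eq:eigen}
H(\xi)=2\beta\sum_ia_i^2\varphi_i^2-\frac{2\lambda}{1+\lambda}\sum_ia_i\varphi_i^2 .
\end{equation}
If $w_i=w_j$ for some $i\ne j$, take $\varphi_i=1$, $\varphi_j=-1$ and $\varphi=0$ elsewhere. Then $\lambda=w_i/(1+w_i)$, and $dQ(\xi)=0$ by symmetry. So \eqref{Eq:second} gives
\begin{equation}\label{Eq:repeat}
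\beta a_i\ge\frac{w_i}{1+2w_i},
\end{equation}
which is equivalent to $h'(w_i)\le0$. If two values occur in \eqref{Eq:h}, then $h'>0$ at the smaller one. Hence the smaller value is not repeated.

\smallskip
{\bf Step 6: conclusion.} Every minimizing extended table is a table in the sense of Definition~\ref{Def:table}. So the extended minimum equals $J(t)$, and (ii) follows. Part (iii) follows from Step 1, because entrywise convergence of probability matrices to a probability matrix is convergence in $\ell^1$.

In (i), monotonicity is clear. The estimates follow from \eqref{Eq:psi} and $J\le J_2$, and they give continuity at $0$. Step 1 gives left-continuity. For right-continuity, multiply a minimizer by $1-\eta$ and add a new class with the single entry $\eta$ on the diagonal. Then $I$ changes continuously, and the derivative of $Q$ at $\eta=0$ is $1-\sum_i\pi_{ii}+2q(\pi)>0$.
\end{proof}

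\section{Phase transitions -- proof of Theorem \ref{Thm:Phases}}\label{Sec:phases}

Define the intervals
\[
\TT_2=\left[\tfrac16,\tfrac14\right],\quad\TT_3=\left[\tfrac13,0.6\right],\quad\TT_4=\left[\tfrac13,0.73\right],\quad\TT_k=\left[\tfrac13,1-\tfrac1k\right]\ \ (k\ge5).
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{Lem:Technical}
Let $\pi$ be a $k$-unbalanced minimizer at level $t\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a direction $\xi$ with $H(\xi)<0$.
\item[(ii)] If $k\ge2$, then $t\notin\TT_k$.
\end{enumerate}
\end{lemma}

For small $k$, part (ii) excludes only some of the levels. This will be enough because of the following consequence of part (i), which reduces the whole range $t\le6/7$ to six points.

\begin{corollary}\label{Cor:Touch}
Suppose that there is an unbalanced minimizer at level $t_0$. If $f$ is smooth and convex near $t_0$, then $J-f$ has no local minimum at $t_0$.
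\end{corollary}

\begin{proof}
Suppose it has one. Since $I\ge J\circ Q$, with equality at the unbalanced minimizer, this minimizer is a local minimum of $I-f\circ Q$ among tables with the same classes. The first-order condition gives $f'(t_0)=\beta$. The second-order condition then gives $H(\xi)\ge f''(t_0)\,dQ(\xi)^2\ge0$ for all directions $\xi$. This contradicts Lemma~\ref{Lem:Technical}(i).
\end{proof}

Next we compare the balanced tables with each other. For $t>0$ the function $\psi_t$ is strictly convex on $(0,1-t]$, since
\[
\psi_t''(q)=\frac{t^2}{q^2(q+t)}+\frac{t^2}{(1-q)^2(1-q-t)}.
\]

\begin{fact}\label{Fact:Cross}
Let $\Delta_k=J_k-J_{k+1}$ on $(0,1-1/k]$. For $k\ge7$ it is negative. For $2\le k\le6$ it has a single zero $t_k$, at which it changes sign from negative to positive. Moreover $t_k\in\TT_k$, $t_k<1-1/k$, and $t_2<\dots<t_6$.
\end{fact}

\begin{proof}
With $q=1/k$ we have $J_k'(t)=\ln\big(1+\frac{t}{q(1-q-t)}\big)$. Hence $\Delta_k$, which starts from $0$, strictly decreases up to $t=1-\frac1k-\frac1{k+1}$ and strictly increases afterwards. At the right end
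\[
k(k+1)\,\Delta_k(1-1/k)=3\ln k-(k^2+k-1)\ln\Big(1+\frac{k-1}{k^2}\Big).
\]
By $\ln(1+x)>x/(1+x)$ this is less than $3\ln k-(k-1)$, which is negative for $k\ge7$. For smaller $k$, direct evaluation gives
\begin{gather*}
\Delta_2(1/4)>0.0002,\qquad\Delta_3(0.6)>0.008,\qquad\Delta_4(0.73)>0.007,\\
\Delta_5(4/5)>0.017,\qquad\Delta_6(5/6)>0.001.
\end{gather*}
So $t_k$ lies strictly between $1-\frac1k-\frac1{k+1}$ and the right end of $\TT_k$. Finally, $\Delta_k(t_k)=0$ and strict convexity of $\psi_{t_k}$ imply $\Delta_{k+1}(t_k)<0$. Hence $t_k<t_{k+1}$ for $k\le5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Phases}]
(i) By Fact~\ref{Fact:Cross}, the tables listed in (i) are exactly the best balanced tables. So we must show that there is no unbalanced minimizer at any level in $(0,6/7]$. Suppose there is one.

On $[0,6/7]$ define $R=J-\min_kJ_k$. This function is continuous and nonpositive, and it equals $J-J_j$ on $[t_{j-1},t_j]$. There is a level $t_0\in(0,6/7]$ which minimizes $R$ and has an unbalanced minimizer $\pi$. Indeed, if $\min R<0$, any point of minimum will do. If $R\equiv0$, we take the level that we supposed to exist. Let $\pi$ be $k$-unbalanced, so that
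\[
\frac1{k+1}<q(\pi)<\frac1k.
\]
Each $J_j$ is smooth and convex on $(0,1-1/j)$. Hence Corollary~\ref{Cor:Touch} shows that $t_0=t_j$ for some $j\in\{2,\dots,7\}$.

If $j\le6$, then \eqref{Eq:psi} gives
\[
\psi_{t_0}(q(\pi))\le I(\pi)\le\psi_{t_0}\Big(\frac1j\Big)=\psi_{t_0}\Big(\frac1{j+1}\Big).
\]
By strict convexity $\frac1{j+1}\le q(\pi)\le\frac1j$. So $k=j$ and $t_0\in\TT_k$. If $j=7$, then $q(\pi)\le1-Q(\pi)=1/7$. So $k\ge7$, and again $t_0\in\TT_k$. Both cases contradict Lemma~\ref{Lem:Technical}(ii).

\smallskip
(ii) Let $k\ge7$, $t_-=1-\frac1k$, $t_+=1-\frac1{k+1}$ and $t\in(t_-,t_+]$. A table with $K$ classes has $Q\le1-1/K$, with equality only for $B_K(1-1/K)$. So a minimizer at level $t$ has at least $k+1$ classes. Balanced tables with more classes are excluded by Fact~\ref{Fact:Cross}, and unbalanced ones by Lemma~\ref{Lem:Technical}(ii). Thus every minimizer is $B_{k+1}(t)$ or is $k$-unbalanced. At $t_+$ only the first option is possible.

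Let $R=J-J_{k+1}$ on $[t_-,t_+]$. It is continuous and nonpositive, and $R(t_-)\le\Delta_k(t_-)<0$. As $t\uparrow t_+$,
\[
\psi_t'\Big(\frac1{k+1}\Big)=J_{k+1}'(t)-\frac{t(k+1)^2}{k}\to\infty.
\]
So for $t$ close to $t_+$ the function $\psi_t$ increases on $[\frac1{k+1},1-t]$, and \eqref{Eq:psi} gives $R(t)=0$. Let $\tau_k$ be the smallest zero of $R$. Then $t_-<\tau_k<t_+$.

On $(t_-,\tau_k)$ we have $R<0$, so all minimizers are $k$-unbalanced. By Corollary~\ref{Cor:Touch}, $J$ minus an affine function has no local minimum in this interval. Hence $J$ lies strictly above its chords there.

Suppose that some level in $(\tau_k,t_+)$ has an unbalanced minimizer. The function $R$ vanishes at both ends of $[\tau_k,t_+]$. As in (i), it therefore attains its minimum over this interval at an interior level with an unbalanced minimizer. This contradicts Corollary~\ref{Cor:Touch}.

It remains to bound $t_+-\tau_k$. The minimizer $B_{k+1}(\tau_k)$ has the form \eqref{Eq:form} with $w_i=(e^\beta-1)/(k+1)$. Inequality \eqref{Eq:repeat} becomes
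\[
\frac1\beta-\frac1{e^\beta-1}\le\frac2{k+1}.
\]
The left side decreases in $\beta$. At $\beta=k/2$ it exceeds $2/(k+1)$, because $e^{k/2}-1>k(k+1)/2$ for $k\ge7$. So $\beta>k/2$. The sum of the off-diagonal entries of this table is
\[
t_+-\tau_k=\frac{k}{e^\beta+k}<ke^{-k/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BickelChen}
P.J. Bickel and A.~Chen.
\newblock A nonparametric view of network models and {N}ewman--{G}irvan and other modularities.
\newblock {\em Proceedings of the National Academy of Sciences}, 106(50):21068--21073, 2009.

\bibitem{BlGuLaLe08}
V.D. Blondel, J.L. Guillaume, R.~Lambiotte, and E.~Lefebvre.
\newblock Fast unfolding of communities in large networks.
\newblock {\em Journal of Statistical Mechanics}, 2008(10):P10008, 2008.

\bibitem{CV2011}
S.~Chatterjee and S.R.S. Varadhan.
\newblock The large deviation principle for the {E}rd\H{o}s--{R}\'enyi random graph.
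\newblock {\em European Journal of Combinatorics}, 32(7):1000--1017, 2011.

\bibitem{Chin2026}
B.~Chin.
\newblock A first order phase transition for lower tails in sparse random graphs.
\newblock arXiv:2610.27457, 2026.

\bibitem{DinhThai}
T.N. Dinh and M.T. Thai.
\newblock Finding community structure with performance guarantees in scale-free networks.
\newblock In {\em IEEE Third International Conference on Social Computing}, pages 888--891, 2011.

\bibitem{Guo2021}
Y.~Guo, Z.~Huang, Y.~Kong, and Q.~Wang.
\newblock Modularity and mutual information in networks: two sides of the same coin.
\newblock arXiv:2103.02542, 2021.

\bibitem{HT2001}
P.~Harremo\"es and F.~Tops{\o}e.
\newblock Inequalities between entropy and index of coincidence derived from information diagrams.
\newblock {\em IEEE Transactions on Information Theory}, 47(7):2944--2960, 2001.

\bibitem{HuangLi2026}
D.~Huang and S.~Li.
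\newblock The lower tail of triangle counts in sparse random graphs.
\newblock arXiv:2610.32879, 2026.

\bibitem{JLRBook}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'{n}ski.
\newblock {\em Random Graphs}.
\newblock Wiley, 2000.

\bibitem{KarrerNewman}
B.~Karrer and M.E.J. Newman.
\newblock Stochastic blockmodels and community structure in networks.
\newblock {\em Physical Review E}, 83:016107, 2011.

\bibitem{LZ2015}
E.~Lubetzky and Y.~Zhao.
\newblock On replica symmetry of large deviations in random graphs.
\newblock {\em Random Structures and Algorithms}, 47(1):109--146, 2015.

\bibitem{McDiarmid2020}
C.~McDiarmid and F.~Skerman.
\newblock Modularity of {E}rd\H{o}s--{R}\'enyi random graphs.
\newblock {\em Random Structures and Algorithms}, 57(1):211--243, 2020.

\bibitem{Survey}
C.~McDiarmid and F.~Skerman.
\newblock Modularity and random graphs.
\newblock arXiv:2509.22066, 2025.

\bibitem{Newman2016}
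M.E.J. Newman.
\newblock Equivalence between modularity optimization and maximum likelihood methods for community detection.
\newblock {\em Physical Review E}, 94:052315, 2016.

\bibitem{Newman2004}
M.E.J. Newman and M.~Girvan.
\newblock Finding and evaluating community structure in networks.
\newblock {\em Physical Review E}, 69(2):026113, 2004.

\bibitem{Reichardt2006}
J.~Reichardt and S.~Bornholdt.
\newblock When are networks truly modular?
\newblock {\em Physica D}, 224(1):20--26, 2006.

\bibitem{RS2025}
K.~Rybarczyk and M.~Sulkowska.
\newblock New bounds on the modularity of $G(n,p)$.
\newblock arXiv:2504.16254, 2025.

\bibitem{TrWaEc19}
V.A. Traag, L.~Waltman, and N.J. van Eck.
\newblock From {L}ouvain to {L}eiden: guaranteeing well-connected communities.
\newblock {\em Scientific Reports}, 9:5233, 2019.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{Lem:Technical}}

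Let $\pi$ be given by \eqref{Eq:form} with $w_1=\dots=w_k=w$ and $w_{k+1}=v<w$. Throughout the Appendix we write
\begin{gather*}
y=1+w,\qquad z=1+v,\qquad\ell=1+w+v,\qquad Y=ky+z=W+k+1,\\
a=\frac{wy}{N},\qquad b=\frac{vz}{N},\qquad x=\frac ba,\qquad r=\frac vw,\\
\sigma=(1-b)v+bw=\frac{wvY}{N},\qquad\theta=1+2\sigma,\qquad Z=\frac{2\ell\sigma}{w}-(k-1).
\end{gather*}
Thus $a$ and $b$ are the large and the small weight, and $ka+b=1$. We have $a=1/(k+x)$, $b<1/2$, $r^2<x<1$ and $v<\sigma<w$. Expanding both sides gives the identities
\begin{equation}\label{Eq:id}
\begin{aligned}
a-b&=(w-v)\ell/N,&\qquad\ell-\theta&=(w-v)(1-2b),\\
Wyz&=N(1+\sigma),&\qquad\ell\theta-1-W&=wZ.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Lemma \ref{Lem:Technical}(i)]
We shift weight from the large classes to the small one. Let $\varphi_i=-1/(ka)$ for $i\le k$, and $\varphi_{k+1}=1/b$. This vector satisfies the assumptions of \eqref{Eq:eigen} with
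\[
\lambda=1-\frac{k\pi_{1,k+1}}{b(1-b)}=1-\frac{N}{Wyz}=\frac{\sigma}{1+\sigma}.
\]
So the corresponding direction $\xi$ has
\[
-\frac12H(\xi)=\frac{\sigma}{\theta kab}-\beta\,\frac{k+1}{k}=\frac{NY}{kyz\,\theta}-\beta\,\frac{k+1}{k}.
\]
By \eqref{Eq:h} and convexity of $u\mapsto1/u$,
\[
\beta(a-b)=\ln\frac yz<(w-v)\frac{y+z}{2yz}\le\frac{(w-v)Y}{(k+1)yz}.
\]
Hence $\beta(k+1)<NY/(yz\ell)$, and by \eqref{Eq:id}
\begin{equation}\label{Eq:Hxi}
-H(\xi)>\frac{2NY}{kyz}\left(\frac1\theta-\frac1\ell\right)=\frac{2NY(w-v)(1-2b)}{kyz\,\theta\ell}>0.
\end{equation}
This proves part (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:Technical}(ii)]
Let $k\ge2$, and let $\xi$ be as above. We correct $\xi$ so that it preserves $Q$ to first order, and then apply \eqref{Eq:second}. We have
\[
\frac{\pi_{11}}a-\frac{\pi_{k+1,k+1}}b=\frac{(1+W)(w-v)}{Wyz}
\qquad\text{and}\qquad(1+\lambda)Wyz=N\theta.
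\]
Therefore, by \eqref{Eq:id},
\begin{equation}\label{Eq:g}
g:=dQ(\xi)=2(a-b)-\frac{2(1+W)(w-v)}{N\theta}=\frac{2(w-v)wZ}{N\theta}.
\end{equation}
The sum of the off-diagonal entries of $\pi$ is
\begin{equation}\label{Eq:eps}
\eps=\frac{kw^2(k-1+2r)}{WN}=\frac{ka(k-1+2r)}{(k+r)y}\ge\frac{(k-1)a}{y}.
\end{equation}

Let $\zeta_{ij}=-\pi_{ij}$ for $i\ne j$, and $\zeta_{ii}=a_i-\pi_{ii}$. This direction has zero row sums. So $dQ(\zeta)=\eps$, and $\zeta$ is orthogonal to $\xi$ with respect to the form \eqref{Eq:Hess}. Moreover,
\begin{align*}
H(\zeta)&=\eps+\frac{\sum_i(W-w_i)^2}{(1+W)WN}\\
&=\eps\left(1+\frac{1}{1+W}\cdot\frac{(k-1+r)^2+k}{k-1+2r}\right)\le\eps\,\frac{Y+1}{1+W}.
\end{align*}
The last step uses $(k+1)(k-1+2r)-(k-1+r)^2-k=k-2+4r-r^2\ge0$.

Applying \eqref{Eq:second} to $\xi-(g/\eps)\zeta$ gives
\[
-H(\xi)\le\frac{g^2(Y+1)}{\eps(1+W)}.
\]
Substitute \eqref{Eq:Hxi} and \eqref{Eq:g}, and use $w^2yz/N^2=ab/r$ and $(a-b)/(1-2b)=(1-x)/(k-x)$. We obtain
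\begin{equation}\label{Eq:key}
\eps<2kab\,\frac{1-x}{k-x}\cdot\frac{Z^2}{r\theta F},\qquad\text{where}\quad F=\frac{(1+W)Y}{Y+1}=W+\frac{k+1}{W+k+2}.
\end{equation}

\smallskip
{\bf Case $Z\le0$.} We show that $t$ lies to the left of $\TT_k$. Here $Z^2\le(k-1)^2$. Also $(1-x)/(k-x)\le1/k$, $ab/r=a^2z/y$, $z\le\theta$ and $a\le1/k$. So \eqref{Eq:key} gives $\eps<2a(k-1)^2/(kyF)$. Together with \eqref{Eq:eps} this yields
\[
W<F<\frac{2(k-1)}{k}.
\]
In particular $W<2$. For $k=2$ we get $W<1$, and then $W=F-3/(W+4)<2/5$.

Let $\pi^0$ be the table with entries $a_ia_j$. By \eqref{Eq:Lagrange} and Pinsker's inequality,
\[
\beta t=\sum_{i,j}(\pi_{ij}-\pi^0_{ij})\ln\frac{\pi_{ij}}{\pi^0_{ij}}=\KL(\pi\|\pi^0)+\KL(\pi^0\|\pi)\ge4t^2.
\]
Thus $t\le\frac14\ln(1+W)$. This is below $1/3$ for every $k$, and below $1/10$ for $k=2$.

\smallskip
{\bf Case $Z>0$.} We show that $t$ lies to the right of $\TT_k$. First we claim that
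\begin{equation}\label{Eq:Z}
Z^2\le2(1+r)^2\sigma\theta\,\frac FW.
\end{equation}
Write $Z=2(1+r)\sigma+2\sigma/w-(k-1)$. For $k\ge3$ we have $Z\le2(1+r)\sigma$, and \eqref{Eq:Z} follows from $2\sigma<\theta$ and $W<F$.

For $k=2$ we use $\sigma/w\le(1+r)/2$. It gives $Z\le(1+r)(2\sigma+\gamma)$ with $\gamma=r/(1+r)\le1/2$. Hence $Z^2\le(1+r)^2(2\sigma\theta+\gamma^2)$. Since $\gamma W\le2v\le2\sigma$,
\[
\gamma^2W(W+4)\le2\sigma(2\sigma+2)\le6\sigma\theta.
\]
This says that $\gamma^2\le2\sigma\theta(F/W-1)$, so \eqref{Eq:Z} holds for $k=2$ as well.

Next,
\[
\frac{\sigma}{rW}=\frac{aY}{(k+r)y}\le\frac{k+1}{(k+x)(k+r)}.
\]
The function $(1+r)^2/(k+r)$ increases in $r$, and $r<\sqrt x$. Thus \eqref{Eq:key} and \eqref{Eq:Z} give
\[
\eps<\frac{4k(k+1)\,ab\,(1-x)(1+\sqrt x)^2}{(k^2-x^2)(k+\sqrt x)}.
\]
We simplify this with two elementary inequalities:
\begin{gather*}
(1-x)(1+\sqrt x)^2=2-x-(1-\sqrt x-x)^2\le2-x,\\
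k^2(2-x)\le(k^2-x^2)(2-x+x/k).
\end{gather*}
The second one holds because $x^2(2-x+x/k)\le2x\le kx$. Put
\[
\Gamma=\frac1k-q(\pi)=ab\,(2-x+x/k),\qquad\text{so that}\quad0<\Gamma<\frac1{k(k+1)}.
\]
We have shown that $\eps<4(k+1)\Gamma/(k(k+\sqrt x))$. Since $t=1-\eps-q(\pi)$,
\begin{equation}\label{Eq:final}
1-\frac1k-t=\eps-\Gamma<\left(\frac{4(k+1)}{k(k+\sqrt x)}-1\right)\Gamma.
\end{equation}

For $k\ge5$ the right side is negative, so $t>1-1/k$. For $k=4$ it is below $1/80$, so $t>0.7375$. For $k=3$ it is below $7/108$, so $t>65/108>0.6$.

Finally let $k=2$. If $x\le1/4$, then $\Gamma\le2xa^2\le1/8$ and the bracket in \eqref{Eq:final} is below $2$. If $x>1/4$, then $\Gamma<1/6$ and the bracket is below $7/5$. In both situations the right side of \eqref{Eq:final} is below $1/4$, so $t>1/4$.
\end{proof}

\end{document}
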